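\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Pn}{\mathcal{P}_{\nu}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{How far an estimate involving the Chebyshev polynomials extends to general spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the bound $\frac49$ of Xu and Zhang, for a quantity in smoothed aggregation algebraic multigrid, extends when the Chebyshev smoother of an interval is replaced by the optimal polynomial smoother of a matrix or a compact set. For symmetric positive definite matrices, the supremum is exactly $\frac49$ in every degree. For fixed compact subsets of $\C\setminus\{0\}$, the supremum of the upper limit as the degree grows is exactly $6$. Degree-independent bounds hold for nonsingular normal matrices and for nonsingular accretive matrices. For bidiagonal M-matrices, there is no bound in any degree.
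\end{abstract}

\section{Introduction}

The Chebyshev polynomials $T_{k}(t)=\cos(k\arccos t)$ enter numerical linear algebra through minimax problems on an interval that contains the spectrum of a matrix. Posing the same problems on the spectrum, or for the matrix itself, leads to residual polynomials and ideal GMRES polynomials (see, e.g.,~\cite{CSZ2020,CSZ2025,GT1994}).

Smoothed aggregation algebraic multigrid (SA-AMG) uses the prolongator smoother
\begin{equation}\label{cheb}
\phi_{\nu}(t)=\frac{(-1)^{\nu}T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}},\qquad \nu=1,2,\ldots
\end{equation}
Its analysis in~\cite{BVV2012} depends on $\frac{C_{\nu}}{2\nu+1}$, where $C_{\nu}=\sup_{0<t\leq1}|1-\phi_{\nu}(t)|/\sqrt{t}$. Brezina, Van\v{e}k, and Vassilevski~\cite[Proposition A2]{BVV2012} bounded this quantity by $2$, and Guo and Xiang~\cite[Proposition 2.2]{GX2014} lowered the bound to $0.885$. Xu and Zhang~\cite{XZ2018} then proved that
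\begin{equation}\label{old}
\frac14\leq\frac{C_{\nu}}{2\nu+1}\leq\frac49.
\end{equation}
The upper bound is attained at $\nu=1$, while their computed values for $2\leq\nu\leq30$ are all below $0.345$.

The quantity in~\eqref{old} has a meaning for every nonsingular matrix $A$. Let $\Pn$ be the space of complex polynomials of degree at most $\nu$, and put $Lf(z):=(f(z)-f(0))/z$. With the spectral norm and the principal square root, define
\begin{displaymath}
M_{A}(f):=\big\|A^{1/2}f(A)\big\|,\qquad C_{A}(f):=M_{A}(Lf)=\big\|A^{-1/2}\big(f(A)-f(0)I\big)\big\|.
\end{displaymath}
If $A$ is symmetric positive definite (SPD) and $p(0)=1$, these are the best constants in the smoothing and approximation estimates
\begin{displaymath}
\|p(A)v\|_{A}\leq M_{A}(p)\|v\|,\qquad \|v-p(A)v\|\leq C_{A}(p)\|v\|_{A},
\end{displaymath}
where $\|\cdot\|_{A}$ is the energy norm. An \emph{optimal smoother} is a minimizer $p$ in
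\begin{displaymath}
m_{\nu}(A):=\min\big\{M_{A}(p):\ p\in\Pn,\ p(0)=1\big\},
\end{displaymath}
and the quantity of interest is
\begin{equation}\label{Gamma}
\Gamma_{\nu}(A):=m_{\nu}(A)\,C_{A}(p).
\end{equation}
If there are several minimizers, we take one with the least $C_{A}(p)$. For a compact set $E\subset\C$, we define $C_{E}$, $m_{\nu}(E)$, and $\Gamma_{\nu}(E)$ in the same way from
\begin{displaymath}
M_{E}(f):=\max_{z\in E}|z|^{1/2}|f(z)|.
\end{displaymath}
The two definitions agree when $A$ is normal with spectrum $E$. The optimal smoother of $[0,1]$ is~\eqref{cheb}, with $m_{\nu}([0,1])=\frac{1}{2\nu+1}$, so that
\begin{displaymath}
\Gamma_{\nu}([0,1])=\frac{C_{\nu}}{2\nu+1}.
\end{displaymath}

We ask how much of~\eqref{old} is due to the interval. Our answers are collected in Table~\ref{tab:1}, where $A$ is called accretive if $A+A^{\ast}$ is positive semidefinite. The bound $\frac49$ holds for all SPD matrices, and in that class it cannot be lowered in any degree. On a fixed compact subset of $\C\setminus\{0\}$, the sharp asymptotic bound is $6$, a value that comes from Koebe's one-quarter theorem.

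\begin{table}[htbp]
\centering
\begin{tabular}{@{} llc @{}}
\toprule
Class & Quantity & Value \\
\midrule
SPD matrices & $\sup_{A}\Gamma_{\nu}(A)$, any $\nu$ & $4/9$ \\
Compact sets in $\C\setminus\{0\}$ & $\sup_{E}\limsup_{\nu\to\infty}\Gamma_{\nu}(E)$ & $6$ \\
Normal matrices & $\sup_{\nu}\sup_{A}\Gamma_{\nu}(A)$ & in $[6,\infty)$ \\
Accretive matrices & $\sup_{A}\Gamma_{\nu}(A)$, any $\nu$ & in $[3^{-1/4},9\sqrt3]$ \\
Bidiagonal M-matrices & $\sup_{A}\Gamma_{\nu}(A)$, any $\nu$ & $\infty$ \\
\bottomrule
\end{tabular}
\caption{Worst cases of $\Gamma_{\nu}$. All matrices are nonsingular and of arbitrary size.}
\label{tab:1}
\end{table}

The three degree-independent upper bounds follow from Markov-type inequalities
\begin{equation}\label{markov}
m_{\nu}^{2}\,C(f)\leq K\,M(f)\qquad\text{for all } f\in\Pn,
\end{equation}
where the matrix or set is omitted from the notation. Taking $f$ to be an optimal smoother gives $\Gamma_{\nu}\leq K$.

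The closest result to ours is~\eqref{old}. Related Markov and Schur inequalities were obtained by Kalmykov, Nagy, and Totik~\cite{KNT2014}. They are asymptotically sharp and concern real sets that contain an interval ending at the point of interest. In~\eqref{markov}, the degree is arbitrary and the spectrum may be finite.

Several ideas in our proofs come from elsewhere. Estimating a residual polynomial through its first zero and its slope at the origin is standard in the theory of conjugate gradients~\cite{Hanke1995}. Our example for the constant $6$ uses an argument of Jentzsch type; cf.~\cite{BS1986}. For normal matrices, we adapt to finite degree the use of analytic capacity by Brennan~\cite{Brennan2006} and by Aleman, Richter, and Sundberg~\cite{ARS2009}. For accretive matrices, we use a trace identity from the theory of Volterra operators~\cite{GK1970}.

\section{Preliminaries}

This section collects the tools for the proofs. Note that $m_{\nu}(E)>0$ if and only if $E$ has at least $\nu+1$ nonzero points. In that case, $M_{E}$ is a norm on $\Pn$.

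The first lemma is classical. See~\cite[Theorems 2.1 and 3.2]{CSZ2020}, whose proofs are unaffected by the weight $|z|^{1/2}$.

\begin{lemma}\label{alt}
If $m_{\nu}(E)>0$, then the optimal smoother $p$ is unique. In particular, it is real when $E$ is symmetric about the real axis. If also $E\subset[0,\infty)$, there are points $0<t_{0}<\cdots<t_{\nu}$ in $E$ such that
\begin{displaymath}
\sqrt{t_{j}}\,p(t_{j})=(-1)^{j}m_{\nu}(E),\qquad j=0,\ldots,\nu.
\end{displaymath}
\end{lemma}

Our examples are built with the next lemma.

\begin{lemma}\label{sets}
Let $m_{\nu}(E)>0$, and let $p$ be the optimal smoother of $E$.
\begin{itemize}
\item[\rm(a)] If $E_{k}\to E$ in the Hausdorff metric, then $\Gamma_{\nu}(E_{k})\to\Gamma_{\nu}(E)$.
\item[\rm(b)] If $z\neq0$ and $|z|^{1/2}|p(z)|\leq m_{\nu}(E)$, then $p$ is optimal for $E\cup\{z\}$, and
\begin{displaymath}
\Gamma_{\nu}(E\cup\{z\})\geq m_{\nu}(E)\,|1-p(z)|\,|z|^{-1/2}.
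\end{displaymath}
\item[\rm(c)] $\liminf_{R\to+\infty}\Gamma_{\nu+1}(E\cup\{R\})\geq\Gamma_{\nu}(E)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $M_{E_{k}}\to M_{E}$ uniformly on bounded subsets of $\Pn$. Hence the optimal smoothers of $E_{k}$ are eventually bounded, and each of their limit points is optimal for $E$. By uniqueness, they converge to $p$.

(b) Adding $z$ does not change $M(p)$ and cannot decrease $m_{\nu}$.

(c) Let $p_{R}\in\mathcal{P}_{\nu+1}$ be optimal for $E\cup\{R\}$. The trial polynomial $(1-z/R)p(z)$ shows that $\limsup m_{\nu+1}(E\cup\{R\})\leq m_{\nu}(E)$. In particular, $p_{R}(R)\to0$. The polynomial
\begin{displaymath}
q_{R}(z):=\frac{p_{R}(z)-p_{R}(R)z/R}{1-z/R}\in\Pn
\end{displaymath}
satisfies $q_{R}(0)=1$ and $\limsup M_{E}(q_{R})\leq m_{\nu}(E)$. Thus $q_{R}\to p$, and so $p_{R}\to p$. It follows that
\begin{displaymath}
\Gamma_{\nu+1}(E\cup\{R\})\geq M_{E}(p_{R})C_{E}(p_{R})\to\Gamma_{\nu}(E).\qedhere
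\end{displaymath}
\end{proof}

We also need three facts about the analytic capacity $\gamma$; see~\cite{Tolsa2003} and~\cite[Chapter 1, Proposition 4.16, Theorem 6.1, and Corollary 6.3]{Tolsa2014}. Every continuum $J$ satisfies $\operatorname{diam}J\leq4\gamma(J)$. There is an absolute constant $c$ such that $\gamma(J_{1}\cup J_{2})\leq c(\gamma(J_{1})+\gamma(J_{2}))$ for compact sets $J_{1},J_{2}$. Finally, a compact set that avoids the points $z_{j}$ and on which $|\sum_{j}c_{j}/(z_{j}-z)|\geq1$ has capacity at most $c\sum_{j}|c_{j}|$. Together they give the following statement.

\begin{lemma}\label{tolsa}
There is an absolute constant $c_{0}\geq1$ with the following property. Let $R_{i}(z)=\sum_{j}c_{ij}/(z_{j}-z)$, $i=1,2$, be finite sums. If $\max\{|R_{1}|,|R_{2}|\}\geq1$ on a continuum $J$ that avoids the points $z_{j}$, then
\begin{displaymath}
\operatorname{diam}J\leq c_{0}\sum_{i,j}|c_{ij}|.
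\end{displaymath}
\end{lemma}

The last lemma is von Neumann's inequality for a half-plane~\cite{vN1951}.

\begin{lemma}\label{vn}
Let $A$ be accretive, and let $h$ be analytic in $\re z>0$ and near the spectrum of $A$. Then $\|h(A)\|\leq\sup_{\re z>0}|h(z)|$.
\end{lemma}

\section{Main results}

Inequality~\eqref{markov} is trivial if $m_{\nu}=0$, and it is invariant under positive scaling of the matrix or set. When proving it, we therefore assume that
\begin{equation}\label{norm}
m_{\nu}=1,\qquad M(f)\leq1,\qquad\text{and hence}\qquad |f(0)|\leq1.
\end{equation}
We begin with positive spectra.

\begin{theorem}\label{thm:spd}
For every $\nu\geq1$ and every compact set $E\subset[0,\infty)$, inequality~\eqref{markov} holds with $K=\frac49$. Moreover, for every $\nu\geq1$,
\begin{displaymath}
\sup\big\{\Gamma_{\nu}(A):\ A\text{ is SPD}\big\}=\frac49.
\end{displaymath}
\end{theorem}

\begin{proof}
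(i) \textit{Lower bound}: By Lemma~\ref{alt}, the optimal smoother of degree one for $\{\frac14,1\}$ is $1-\frac43t$. This gives $\Gamma_{1}=\frac13\cdot\frac43=\frac49$. Applying Lemma~\ref{sets}(c) $\nu-1$ times, we obtain SPD matrices of order $\nu+1$ with $\Gamma_{\nu}>\frac49-\varepsilon$, for any $\varepsilon>0$.

(ii) \textit{Upper bound}: Assume~\eqref{norm}, and take $p$ and $t_{j}$ from Lemma~\ref{alt}. Then
\begin{displaymath}
p(t)=\prod_{j=1}^{\nu}\Big(1-\frac{t}{\theta_{j}}\Big),\qquad t_{j-1}<\theta_{j}<t_{j}.
\end{displaymath}
On $[0,t_{1}]$, all factors except the first lie in $(0,1]$, so that
\begin{equation}\label{first}
|p(t)|\leq|1-t/\theta_{1}|,\qquad 0\leq t\leq t_{1}.
\end{equation}
At $t_{0}$, this gives $1\leq\sqrt{t_{0}}(1-t_{0}/\theta_{1})\leq\frac23\sqrt{\theta_{1}/3}$, and hence $\theta_{1}\geq\frac{27}{4}$. At $t_{1}$, it then gives $1\leq\sqrt{t_{1}}\big(\frac{4}{27}t_{1}-1\big)$, and hence $t_{1}\geq9$. With $\tau:=\sum_{j}\theta_{j}^{-1}$, we also have
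\begin{displaymath}
1=\sqrt{t_{0}}\,p(t_{0})\leq\sqrt{t_{0}}\,e^{-\tau t_{0}}\leq(2e\tau)^{-1/2},
\end{displaymath}
which yields $\sqrt{\tau}\leq(2e)^{-1/2}<\frac49$.

If $t\in E$ and $t\geq9$, then~\eqref{norm} implies that
\begin{displaymath}
\frac{|f(t)-f(0)|}{\sqrt{t}}\leq\frac1t+\frac{1}{\sqrt{t}}\leq\frac49.
\end{displaymath}

Now let $0<t\leq9$, so that $t\leq t_{1}$. The Lagrange polynomials for $t_{0},\ldots,t_{\nu}$ satisfy
\begin{displaymath}
\ell_{j}(t)=\ell_{j}(0)\pi_{j}(t),\qquad \pi_{j}(t):=\prod_{i\neq j}\Big(1-\frac{t}{t_{i}}\Big),\qquad (-1)^{j}\ell_{j}(0)>0.
\end{displaymath}
Every factor of $\pi_{j}(t)$ is at most $1$, and at most one is negative. Thus $\pi_{j}(t)\leq1$. Since $|f(t_{j})\ell_{j}(0)|\leq p(t_{j})\ell_{j}(0)$, we obtain
\begin{displaymath}
|f(t)-f(0)|\leq\sum_{j=0}^{\nu}p(t_{j})\ell_{j}(0)\big(1-\pi_{j}(t)\big)=1-p(t).
\end{displaymath}
If $t\leq\theta_{1}$, then $1-p(t)\leq\min\{1,\tau t\}\leq\sqrt{\tau t}\leq\frac49\sqrt{t}$. If $\theta_{1}<t\leq9$, then~\eqref{first} gives $1-p(t)\leq t/\theta_{1}\leq\frac{4}{27}t\leq\frac49\sqrt{t}$. Hence $C_{E}(f)\leq\frac49$.
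\end{proof}

The next theorem measures the loss caused by complex spectra.

\begin{theorem}\label{thm:six}
With the supremum taken over all compact sets $E\subset\C\setminus\{0\}$,
\begin{displaymath}
\sup_{E}\,\limsup_{\nu\to\infty}\Gamma_{\nu}(E)=6.
\end{displaymath}
Moreover, for every $c<6$ and all sufficiently large $\nu$, there is a nonsingular real normal matrix $A$ with $\Gamma_{\nu}(A)>c$.
\end{theorem}

\begin{proof}
(i) \textit{Lower bound}: Given $c<6$, choose $1<\beta<\alpha<2$ such that $\alpha(1+\beta)>c$, and define
\begin{displaymath}
\varphi(w):=1-\left(\frac{1-w}{1+(\alpha-1)w}\right)^{\alpha},\qquad |w|\leq1.
\end{displaymath}
The fraction maps the closed unit disc onto the disc with diameter $[0,\frac{2}{2-\alpha}]$, on which $s\mapsto s^{\alpha}$ is injective. Hence $\varphi$ maps the unit disc conformally onto a Jordan domain $\Omega$ and is a homeomorphism of the closures. The domain is symmetric about the real axis, and
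\begin{displaymath}
\varphi(0)=0,\qquad \varphi'(0)=\alpha^{2},\qquad \varphi(1)=1.
\end{displaymath}
Let $\psi:=\varphi^{-1}$ and $F(z):=\alpha(\psi(z)/z)^{1/2}$, with $F(0)=1$. This function is analytic in $\Omega$, and it is continuous and zero-free on $\overline{\Omega}$. It satisfies $|z|^{1/2}|F(z)|\leq\alpha$, with equality on $\partial\Omega$.

\textit{Convergence of the optimal smoothers}: Let $E=\partial\Omega\cup S$, where $S\subset\C\setminus\{0\}$ is finite and symmetric about the real axis. Let $p_{\nu}\in\Pn$ be the optimal smoother of $E$. By the maximum principle,
\begin{equation}\label{ratio}
|p_{\nu}/F|\leq m_{\nu}(E)/\alpha\quad\text{in }\Omega.
\end{equation}
Evaluating at $0$ gives $m_{\nu}(E)\geq\alpha$. By Mergelyan's theorem, the function equal to $F$ on $\overline{\Omega}$ and to $0$ on $S\setminus\overline{\Omega}$ is a uniform limit of polynomials. Thus $m_{\nu}(E)\to\alpha$. By~\eqref{ratio}, the family $p_{\nu}/F$ is normal, and each of its limit functions has modulus at most $1$ and equals $1$ at the origin. Therefore, $p_{\nu}\to F$ locally uniformly in $\Omega$.

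\textit{Adding a conjugate pair}: Fix $\eta\in(0,1)$. We claim that, for all large $\nu$, there is a point $z$ such that
\begin{equation}\label{point}
|z-1|<\eta\quad\text{and}\quad|p_{\nu}(z)+\beta|<\eta.
\end{equation}
Otherwise, $1/(p_{\nu}+\beta)$ is bounded by $1/\eta$ on the disc $|z-1|<\eta$ for infinitely many $\nu$. A subsequence converges there to an analytic function, which equals $1/(F+\beta)$ on the part of the disc in $\Omega$. By Hurwitz's theorem, this function has no zeros. Hence $F$ extends analytically to a neighborhood of $1$. So do $\psi=zF^{2}/\alpha^{2}$ and, since $\psi(1)=1$, the function $(1-\psi)/(1+(\alpha-1)\psi)$. But the last function equals $(1-z)^{1/\alpha}$ on $(0,1)$, and $0<1/\alpha<1$. This contradiction proves the claim.

If $\eta$ is small enough, then~\eqref{point} implies that
\begin{displaymath}
|z|^{1/2}|p_{\nu}(z)|<\alpha\leq m_{\nu}(E)\quad\text{and}\quad\alpha\,|1-p_{\nu}(z)|\,|z|^{-1/2}>c.
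\end{displaymath}
The same holds at $\bar z$, because $p_{\nu}$ is real. Lemma~\ref{sets}(b) now gives
\begin{equation}\label{pair}
\Gamma_{\nu}(E\cup\{z,\bar z\})>c.
\end{equation}
By Lemma~\ref{sets}(a), this inequality persists on a sufficiently dense finite symmetric subset. Such a subset is the spectrum of a real normal matrix, which proves the second assertion.

\textit{A single set for infinitely many degrees}: Start with $E_{0}=\partial\Omega$, $\nu_{0}=0$, and a small $\eta_{1}$. Given $E_{k-1}$ and $\eta_{k}$, use~\eqref{pair} to find $\nu_{k}>\nu_{k-1}$ and $z_{k}$ such that
\begin{displaymath}
|z_{k}-1|<\eta_{k},\qquad E_{k}:=E_{k-1}\cup\{z_{k},\bar z_{k}\},\qquad \Gamma_{\nu_{k}}(E_{k})>c.
\end{displaymath}
Then choose $0<\eta_{k+1}<\eta_{k}/2$ so that $\Gamma_{\nu_{k}}>c$ on every compact set within Hausdorff distance $\eta_{k+1}$ of $E_{k}$. Since $z_{k}\to1\in E_{0}$, the set $E_{\infty}:=\bigcup_{k}E_{k}$ is compact. It avoids the origin and lies within distance $\eta_{k+1}$ of $E_{k}$ for every $k$. Hence $\limsup_{\nu}\Gamma_{\nu}(E_{\infty})\geq c$.

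(ii) \textit{Upper bound}: Let $E\subset\C\setminus\{0\}$ be compact, and let $\widehat{E}$ be the union of $E$ and the bounded components of its complement. Write $m_{\nu}=m_{\nu}(E)$ and $d:=\operatorname{dist}(0,\partial\widehat{E})>0$. For an optimal smoother $p$, the maximum principle gives $|zp(z)^{2}|\leq m_{\nu}^{2}$ on $\widehat{E}$. Thus
\begin{displaymath}
|z|^{1/2}|Lp(z)|\leq\frac{1}{\sqrt{d}}+\frac{m_{\nu}}{d}\qquad\text{for }z\in\widehat{E},\ |z|\geq d.
\end{displaymath}
If $0\notin\widehat{E}$, this covers all of $E$. If $0\in\widehat{E}$, then $\widehat{E}$ contains the disc $|z|\leq d$, and the estimate extends to this disc by the maximum principle for $z(Lp)^{2}$. In both cases,
\begin{equation}\label{md}
\Gamma_{\nu}(E)\leq\frac{m_{\nu}}{\sqrt{d}}+\frac{m_{\nu}^{2}}{d}.
\end{equation}

The sequence $m_{\nu}$ is nonincreasing; denote its limit by $m$. If $0\notin\widehat{E}$, then $m=0$ by Runge's theorem. Otherwise, take any $z_{0}\notin\widehat{E}$ and join it to infinity by a simple polygonal path $J$ outside $\widehat{E}$. Let $\psi$ now map $\C\setminus J$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)=1/\rho>0$. Koebe's one-quarter theorem gives $\rho\leq4|z_{0}|$. The function $F(z):=(\rho\psi(z)/z)^{1/2}$ is analytic near $\widehat{E}$ and satisfies $F(0)=1$ and $|z||F(z)|^{2}\leq\rho$. By Runge's theorem, $m^{2}\leq4|z_{0}|$. Taking the infimum over $z_{0}$ yields $m^{2}\leq4d$. By~\eqref{md}, $\limsup_{\nu}\Gamma_{\nu}(E)\leq2+4=6$.
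\end{proof}

The loss stays finite even if the spectrum is allowed to depend on the degree.

\begin{theorem}\label{thm:normal}
There is an absolute constant $K$ such that~\eqref{markov} holds for every $\nu\geq1$ and every nonsingular normal matrix. Any such constant is at least $6$.
\end{theorem}

\begin{proof}
(i) \textit{Lower bound}: This follows from Theorem~\ref{thm:six}.

(ii) \textit{Upper bound}: Assume~\eqref{norm}, and let $z_{j}$ be the distinct eigenvalues. By the Hahn--Banach theorem, there are numbers $a_{j}$ such that
\begin{displaymath}
g(0)=\sum_{j}a_{j}g(z_{j})\quad\text{for all }g\in\Pn,\qquad\sum_{j}|a_{j}||z_{j}|^{-1/2}\leq1.
\end{displaymath}
In particular, $\sum_{j}a_{j}=1$. Put $b_{j}:=a_{j}f(z_{j})$, so that $\sum_{j}|b_{j}|\leq1$. The choice $g(\zeta)=\zeta(f(\zeta)-f(z))/(\zeta-z)$ gives
\begin{equation}\label{cauchy}
f(z)\sum_{j}\frac{a_{j}z_{j}}{z_{j}-z}=\sum_{j}\frac{b_{j}z_{j}}{z_{j}-z}.
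\end{equation}

Let $r:=(128c_{0})^{-2}$, with $c_{0}$ as in Lemma~\ref{tolsa}. Denote the two sums in~\eqref{cauchy} by $G_{a}$ and $G_{b}$, and their parts over $|z_{j}|\leq4r$ by $R_{a}$ and $R_{b}$. If $|z|\leq2r$ and $|z_{j}|>4r$, then
\begin{displaymath}
\Big|\frac{z_{j}}{z_{j}-z}\Big|\leq2,\qquad\Big|\frac{z}{z_{j}-z}\Big|\leq\frac{4r}{|z_{j}|}\leq\frac{2\sqrt{r}}{|z_{j}|^{1/2}}.
\end{displaymath}
Hence, for $|z|\leq2r$ outside the spectrum, we have $|G_{b}-R_{b}|\leq2$ and
\begin{displaymath}
|G_{a}-R_{a}-1|=\bigg|\sum_{|z_{j}|>4r}\frac{a_{j}z}{z_{j}-z}-\sum_{|z_{j}|\leq4r}a_{j}\bigg|\leq2\sqrt{r}\leq\frac14.
\end{displaymath}
Set $K_{0}:=16c_{0}+4$. At such points, \eqref{cauchy} shows that
\begin{equation}\label{large}
|f(z)|>K_{0}\quad\Longrightarrow\quad\max\Big\{4|R_{a}(z)|,\frac{|R_{b}(z)|}{8c_{0}}\Big\}\geq1.
\end{equation}

Suppose that $|f|>K_{0}$ somewhere in $|z|<r$. By the maximum principle, every component of the open set $\{|f|>K_{0}\}$ is unbounded. This set therefore contains an arc in $|z|\leq2r$ that has diameter at least $r$ and avoids the spectrum. Using~\eqref{large} and Lemma~\ref{tolsa}, we get
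\begin{displaymath}
r\leq c_{0}\sum_{|z_{j}|\leq4r}\Big(4|a_{j}z_{j}|+\frac{|b_{j}z_{j}|}{8c_{0}}\Big)\leq32c_{0}r^{3/2}+\frac{r}{2}=\frac{3r}{4},
\end{displaymath}
which is impossible. Thus $|f|\leq K_{0}$ on $|z|\leq r$, and the maximum principle gives $|z|^{1/2}|Lf(z)|\leq(K_{0}+1)r^{-1/2}$ there. At eigenvalues with $|z_{j}|>r$, \eqref{norm} gives $|z_{j}|^{1/2}|Lf(z_{j})|\leq r^{-1}+r^{-1/2}$. Both bounds are absolute constants.
\end{proof}

Normality can be replaced by accretivity, and the constant is then explicit.

\begin{theorem}\label{thm:acc}
For every $\nu\geq1$ and every nonsingular accretive matrix $A$, inequality~\eqref{markov} holds with $K=9\sqrt3$. With the supremum taken over these matrices,
\begin{displaymath}
\frac49<3^{-1/4}\leq\sup_{A}\Gamma_{\nu}(A)\leq9\sqrt3.
\end{displaymath}
\end{theorem}

\begin{proof}
(i) \textit{Lower bound}: Let $\zeta=(1+i\sqrt2)/3$. Since $\re\zeta=|\zeta|^{2}$, the optimal smoother of degree one for $\{\zeta,\bar\zeta\}$ is $1-z$, and $m_{1}^{2}=\frac{2}{3\sqrt3}>\frac38$. Lemma~\ref{sets}(b) applies at $z=\frac32$ and gives
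\begin{displaymath}
\Gamma_{1}\big(\{\zeta,\bar\zeta,\tfrac32\}\big)\geq m_{1}\sqrt{3/2}=3^{-1/4}.
\end{displaymath}
Lemma~\ref{sets}(c) carries this lower bound for the supremum to every degree.

(ii) \textit{Upper bound}: Assume~\eqref{norm}, and let $\|\cdot\|_{F}$ be the Frobenius norm. By the Hahn--Banach theorem, there is a matrix $W$ of trace norm at most $1$ such that $g(0)=\tr(WA^{1/2}g(A))$ for all $g\in\Pn$. Write $W=VU^{\ast}$ with $\|U\|_{F},\|V\|_{F}\leq1$. Then $|g(0)|\leq\|A^{1/2}g(A)V\|_{F}$.

Fix a unit vector $u$, and define
\begin{displaymath}
B:=A^{1/2}\Big[\sqrt{2/3}\,V,\ \sqrt{1/3}\,u\Big],\qquad\|g\|_{\ast}:=\|g(A)B\|_{F}.
\end{displaymath}
For all $g\in\Pn$, we have
\begin{equation}\label{star}
\sqrt{2/3}\,|g(0)|\leq\|g\|_{\ast}\leq M_{A}(g).
\end{equation}
If $g=z^{k}h$ with $h(0)\neq0$, then $g(A)B=A^{k}h(A)B\neq0$. Hence $\|\cdot\|_{\ast}$ is an inner product norm on $\Pn$.

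\textit{Reduction to one eigenvalue}: Regard $L$ as an operator on this inner product space. Let $H:=(L+L^{\ast})/2$, and let $-\lambda$ be its smallest eigenvalue. If $g(0)=0$, then $g(A)B=AY$ with $Y=(Lg)(A)B$, and so
\begin{displaymath}
\langle Hg,g\rangle_{\ast}=\re\langle AY,Y\rangle_{F}\geq0.
\end{displaymath}
Thus $H$ has at most one negative eigenvalue. Since $L$ is nilpotent, $\tr L=\tr L^{2}=0$. It follows that the other eigenvalues of $H$ are nonnegative with sum $\lambda$, and that $\tr L^{\ast}L=2\tr H^{2}\leq4\lambda^{2}$. Consequently,
\begin{equation}\label{Lnorm}
\|Lg\|_{\ast}\leq2\lambda\|g\|_{\ast}\qquad\text{for all }g\in\Pn.
\end{equation}

\textit{Upper bound for $\lambda$}: Let $Hg=-\lambda g$ and $\|g\|_{\ast}=1$. With $x=\frac{4}{27}$, put
\begin{displaymath}
X:=g(A)B,\qquad Y:=(Lg)(A)B,\qquad D:=g(0)\,x(A+xI)^{-1}B.
\end{displaymath}
Since $|z+x|^{2}\geq2x|z|$ for $\re z\geq0$, Lemma~\ref{vn} gives $\|x(A+xI)^{-1}A^{1/2}\|\leq\sqrt{x/2}$. By~\eqref{star}, $s:=\|D\|_{F}\leq\sqrt{3x/4}=\frac13$. Moreover, $A(Y+D/x)=X-D$. Accretivity and~\eqref{Lnorm} now yield
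\begin{displaymath}
0\leq\re\langle X-D,\,Y+D/x\rangle_{F}\leq-\lambda+2\lambda s+\frac{s-s^{2}}{x}\leq-\frac{\lambda}{3}+\frac32.
\end{displaymath}
Hence $2\lambda\leq9$. From~\eqref{star} and~\eqref{Lnorm}, we conclude that
\begin{displaymath}
\|A^{1/2}(Lf)(A)u\|\leq\sqrt3\,\|Lf\|_{\ast}\leq9\sqrt3.
\end{displaymath}
As $u$ is arbitrary, $C_{A}(f)\leq9\sqrt3$.
\end{proof}

Without normality or accretivity, a positive spectrum gives no bound at all.

\begin{theorem}\label{thm:M}
Let $\nu\geq1$, and let $N$ be the nilpotent Jordan block of order $\nu+1$. The M-matrices $A_{a}:=I-aN$, $a>0$, satisfy
\begin{displaymath}
\liminf_{a\to+\infty}\frac{\Gamma_{\nu}(A_{a})}{a}\geq\mu\Big|\mu-\frac12\Big|>0,\qquad\text{where }\mu:=\frac{(2\nu)!!}{(2\nu+1)!!}.
\end{displaymath}
\end{theorem}

\begin{proof}
For $h$ analytic near $1$, we have $h(A_{a})=\sum_{k=0}^{\nu}h^{(k)}(1)(-aN)^{k}/k!$. Hence
\begin{equation}\label{jordan}
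\|h(A_{a})\|\geq a^{k}|h^{(k)}(1)|/k!,\qquad 0\leq k\leq\nu.
\end{equation}
Write $h_{p}(t):=\sqrt{t}\,p(t)$. The map $p\mapsto(h_{p}^{(k)}(1))_{k=0}^{\nu}$ is an isomorphism from $\Pn$ onto $\C^{\nu+1}$. The polynomial
\begin{displaymath}
p_{\ast}(t):=\frac{1}{\sqrt{t}}\int_{0}^{\sqrt{t}}(1-x^{2})^{\nu}\,dx
\end{displaymath}
has $p_{\ast}(0)=1$ and is mapped to $(\mu,0,\ldots,0)$. Thus $m_{\nu}(A_{a})\leq\mu$.

Let $p_{a}$ be any optimal smoother of $A_{a}$. By~\eqref{jordan}, $h_{p_{a}}^{(k)}(1)=O(a^{-k})$, so $p_{a}$ is within $O(1/a)$ of a multiple of $p_{\ast}$. Evaluating at $0$ shows that $p_{a}\to p_{\ast}$. By~\eqref{jordan} with $k=0$, we then have $m_{\nu}(A_{a})\to\mu$. The derivative of
\begin{displaymath}
\frac{1-p_{a}(t)}{\sqrt{t}}=\frac{1}{\sqrt{t}}-\frac{h_{p_{a}}(t)}{t}
\end{displaymath}
at $t=1$ tends to $\mu-\frac12$, which is nonzero because $\mu$ has an odd denominator. Applying~\eqref{jordan} with $k=1$ to this function finishes the proof.
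\end{proof}

\begin{remark}\rm
Inequality~\eqref{markov} also covers smoothers that are only nearly optimal. If $A$ is SPD, $p\in\Pn$, $p(0)=1$, and $M_{A}(p)\leq\kappa\,m_{\nu}(A)$, then $M_{A}(p)C_{A}(p)\leq\frac49\kappa^{2}$. In contrast, the lower bound $\frac14$ in~\eqref{old} does not extend to general positive spectra, since $\Gamma_{1}(\{\varepsilon,1\})\to0$ as $\varepsilon\to0^{+}$.
\end{remark}

\begin{remark}\rm
We have not determined the best constants in Theorems~\ref{thm:normal} and~\ref{thm:acc}. In particular, we do not know whether $\Gamma_{\nu}(A)\leq6$ for all normal matrices in every finite degree. Our results for nonsymmetric matrices concern the quantity~\eqref{Gamma} and do not by themselves give a convergence theorem for nonsymmetric SA-AMG.
\end{remark}

\end{document}
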